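\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Err}{\mathcal R}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Price of Empirical Independence:\\ Sharp Bounds for the Distance Covariance Penalty with Uniform Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers can be trained by penalizing the empirical distance covariance between predictions and a sensitive attribute. We determine what this must cost on a large sample of size $n$ when the ideal scores are already fair, being uniform on a $p$-dimensional cube and independent of the attribute. For every multiplier $\lambda\ge1$ we find, up to constant factors, the expected minimum over all predictions of the in-sample squared error plus $\lambda$ times the penalty. For a continuous attribute with well-spread values in a $q$-dimensional cube, there is a critical dimension $p=q+2$, where a logarithm appears as in planar optimal matching. For two groups of comparable size, the answer for large $\lambda$ is governed by the continued fraction of the group proportion. The cost reaches constant order at $\lambda\asymp n^2$ if the group sizes differ by one, at $\lambda\asymp n^4$ if they are consecutive Fibonacci numbers, and never if they are equal. In the Fibonacci case, full-batch dual ascent with a fixed step needs $\Omega(n^8)$ epochs before its expected dual value reaches half of the constrained optimum.
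\end{abstract}

\section{Introduction}

Demographic parity asks that the predictions of a model be independent of a sensitive attribute. A training algorithm sees only a sample, so in practice it controls an empirical measure of dependence. Distance covariance (DC) \cite{SRB} is a convenient choice, because it characterizes independence in every dimension and is computed from pairwise distances.

Huang and Liu \cite{HL} build a framework for fair classification on this statistic. For demographic parity, they minimize the prediction loss subject to $\V_n^2(\hat Y,Z)=0$, where $\V_n^2$ is the empirical DC of the predictions $\hat Y$ and the attributes $Z$. They treat the constraint by ascent on its Lagrangian dual, and they support the use of the empirical statistic by bounding its deviation from the population value.

A deviation bound does not say how far training can push the statistic down, or at what cost in accuracy. In this paper we answer that question in a model where population fairness costs nothing: the ideal scores are uniform on $[0,1]^p$ and independent of the attribute. We measure the squared error on the sample and allow the $n$ predictions to be chosen freely. Our lower bounds therefore hold for every architecture and optimizer, and we match them by explicit constructions.

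The paper makes three contributions, all in this model and for large $n$.

(1) {\bf We find the order of the dual function for continuous attributes.} For well-spread attributes in $[0,1]^q$, it has three forms, according to whether $p$ is below, at or above $q+2$ (Theorem~\ref{thm:cont}). The upper bounds hold for all attributes in the cube.

(2) {\bf We find the order of the dual function for binary attributes.} For any two groups of comparable size and all $\lambda\ge n^{1-1/p}$, it is an optimal matching rate plus an explicit function of the continued fraction of the group proportion (Theorem~\ref{thm:bin}). Adding one individual can change the cost from $o(1)$ to a constant.

(3) {\bf We derive limits on the constraint and on dual ascent.} An expected penalty of at most $\epsilon_n$ is compatible with vanishing expected error if and only if $\epsilon_n\Lambda_n\to\infty$. Here $\Lambda_n=n^{1+1/q}$ for distinct well-spread attributes, and $\Lambda_n=n^4$ for Fibonacci group sizes. In both cases, full-batch dual ascent with a fixed step needs $\Omega(\Lambda_n^2)$ epochs to reach half of the constrained optimum in expectation (Corollary~\ref{cor}).

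Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C$, those implicit in $\asymp$, and the meaning of ``large $n$'' depend only on $p$, $q$ and the parameter $\kappa$ below, unless stated otherwise.

\section{Related Works}

Kernel and distance statistics have been used as fairness penalties in \cite{PS,Liu,HL,Lee}, among others. At the population level, the price of demographic parity under squared loss is a Wasserstein barycenter cost \cite{LLR,CDHOP}, and Chzhen and Schreuder \cite{CS} describe the trade-off for a relaxed constraint. That price is zero in our model. The cost that we study comes entirely from imposing independence on a finite sample.

The closest results concern the exact constraint for two groups. De Lara et al.\ \cite{DL} show that only constant predictions satisfy empirical parity when the group sizes are coprime. For real-valued predictions, Deronzier et al.\ \cite{DDBO} describe the distance to the parity set using the greatest common divisor of the sizes, and they study penalties that control the $1$-Wasserstein distance. For equal groups, exact parity is the random matching problem, whose critical dimension is two by the theorem of Ajtai, Koml\'os and Tusn\'ady (AKT) \cite{AKT}; see also \cite{AST,BL,GT}. The orders of the cost for equal and for coprime groups are recovered from Theorem~\ref{thm:bin} as $\lambda\to\infty$. To our knowledge, the sharp rates at finite $\lambda$, the role of the continued fraction and the critical dimension $q+2$ are new. Table~\ref{tab} summarizes the comparison.

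Our methods draw on matching and on discrepancy theory. Multiscale test functions and recursive rebalancing of boxes come from \cite{AKT}. Stratified sampling and the Fourier amplification of a rounding error are standard in the work of Beck and Chen \cite{BC}, and the exponent $1+1/q$ is familiar from half-space discrepancy \cite{Al}. Matou\v sek \cite{Ma} bounds the discrepancy of product families. Our digit-by-digit variance calculation resembles that for scrambled nets \cite{Ow}. Related links between transport and reduced fluctuations of point processes appear in \cite{HuL,KLLY}. The additional difficulty here is that the attributes cannot move, so every scale of the predictions must be paired with its own scale of the attributes.

\begin{table}[ht]
\centering
\caption{Results on the cost of empirical independence.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Attribute & Regime & Conclusion\\
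\midrule
\cite{AKT,AST,GT} & two equal groups & exact constraint & matching rates\\
\cite{DL} & two groups of coprime sizes & exact constraint & constant predictions\\
Theorem~\ref{thm:cont} & well spread in $[0,1]^q$ & all $\lambda\ge1$ & sharp order\\
Theorem~\ref{thm:bin} & two groups of comparable size & all $\lambda\ge1$ & sharp order\\
\bottomrule
\end{tabular}
\end{table}

\section{The Price of Empirical Independence}

Subsection~\ref{sec:def} introduces the model. Subsections~\ref{sec:cont} and~\ref{sec:bin} treat continuous and binary attributes.

\subsection{Definitions}\label{sec:def}

Fix attributes $Z_1,\dots,Z_n\in[0,1]^q$. Let the ideal scores $Y_1,\dots,Y_n$ be independent and uniform on $[0,1]^p$. Random attributes that are independent of the scores are covered by conditioning.

\begin{definition}[Empirical DC \cite{SRB}]
For $\hat Y=[\hat Y_1,\dots,\hat Y_n]\in(\R^p)^n$, let $A$ and $B$ be obtained from the matrices $(|\hat Y_k-\hat Y_l|)$ and $(|Z_k-Z_l|)$ by subtracting row and column means and adding the grand mean. Then $\V_n^2(\hat Y,Z)=n^{-2}\sum_{k,l}A_{kl}B_{kl}$.
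\end{definition}

\begin{definition}[Expected dual function]
Put $\Err(\hat Y)=\frac1n\sum_i|\hat Y_i-Y_i|^2$ and
\[
\hat g_n(\lambda)=\inf_{\hat Y\in(\R^p)^n}\big\{\Err(\hat Y)+\lambda\V_n^2(\hat Y,Z)\big\},\qquad g_n(\lambda)=\E\,\hat g_n(\lambda).
\]
\end{definition}

Both functions are nondecreasing. They are at most $p/4$, since predicting the center of the cube for everyone incurs no penalty.

\begin{definition}[Spread attributes]
For $\kappa>0$, the attributes are $\kappa$-spread if at least $\kappa n$ of them have pairwise distances at least $\kappa n^{-1/q}$.
\end{definition}

An i.i.d.\ sample from a bounded density on $[0,1]^q$ is $\kappa$-spread with probability tending to one, for small enough $\kappa$. Indeed, the number of pairs closer than $\kappa n^{-1/q}$ has mean $O(\kappa^qn)$ and variance $O(n)$, and we can delete one point from each such pair.

\subsection{Continuous sensitive attributes}\label{sec:cont}

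\begin{theorem}[Continuous attributes]\label{thm:cont}
Let the attributes be $\kappa$-spread and let $n$ be large. For $1\le\lambda\le n^{1+1/q}$,
\[
g_n(\lambda)\asymp
\begin{cases}
n^{-1}\lambda^{q/(q+1)}, & p<q+2,\\[3pt]
n^{-1}\lambda^{q/(q+1)}\log\big(2\min\{\lambda,\ n^{1+1/q}/\lambda\}\big), & p=q+2,\\[3pt]
\min\big\{n^{-1}\lambda^{(p-2)/(p-1)},\ (\lambda/n^{1+1/q})^{2q/(p+q)}\big\}, & p>q+2.
\end{cases}
\]
For $\lambda\ge n^{1+1/q}$ we have $g_n(\lambda)\asymp1$. The upper bounds hold for arbitrary attributes in $[0,1]^q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

The following heuristic explains the exponents. A cell of side $\ell$ in the scores and side $w$ in the attributes contains about $L=n\ell^pw^q$ points. Removing its random imbalance costs a squared displacement of about $\ell^2/L$ per point. Leaving all cells of this shape alone adds about $\lambda\ell w/n$ to the objective. When $w$ is chosen to equalize the two costs, they are proportional to $\ell^{(q+2-p)/(q+1)}$. Thus all scales contribute equally when $p=q+2$.

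\subsection{Binary sensitive attributes}\label{sec:bin}

Now let $q=1$ and $Z_i\in\{0,1\}$. Let $n_0\ge n_1>0$ be the group sizes, and put $\alpha=n_1/n$. Let $u_k/d_k$, $0\le k\le K$, be the convergents of the continued fraction of $\alpha$ given by Euclid's algorithm, so that
\[
1=d_0<d_1<\dots<d_K=n/\gcd(n_0,n_1).
\]
Define
\[
\eta_k=\frac{(n/d_{k+1})^{1-1/p}}{n^2d_k^2}\quad(k<K),\qquad\eta_K=0,\qquad
r_p(n)=\begin{cases}1/n,&p=1,\\ \log(2n)/n,&p=2,\\ n^{-2/p},&p\ge3.\end{cases}
\]

\begin{theorem}[Binary attributes]\label{thm:bin}
Let $\kappa\le\alpha\le1/2$ and let $n$ be large.
\begin{itemize}
\item[(i)] For $1\le\lambda\le n^{1-1/p}$, we have $g_n(\lambda)\asymp\log(2\lambda)/n$ if $p=2$, and $g_n(\lambda)\asymp\lambda^{(p-2)/(p-1)}/n$ if $p\ge3$.
\item[(ii)] For all $p\ge1$ and $\lambda\ge n^{1-1/p}$,
\[
g_n(\lambda)\asymp r_p(n)+\min_{1\le k\le K}\big\{(d_k/n)^{2/p}+\lambda\eta_k\big\}.
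\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bin}.
\end{proof}

The lower bound in (ii) rests on one obstruction for each convergent. It holds for all predictions simultaneously.

\begin{proposition}\label{prop:arith}
Let $1\le k<K$. With probability at least $1-C/d_{k+1}$, every $\hat Y\in(\R^p)^n$ satisfies
\[
\Err(\hat Y)\ge c\,(d_{k+1}/n)^{2/p}\qquad\text{or}\qquad\V_n^2(\hat Y,Z)\ge c\,\eta_k .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:arith}.
\end{proof}

Three examples show the range of behavior. If $n_0=n_1$, then $K=1$ and $d_1=2$. If $n_0=n_1+1$, then $K=2$, $d_1=2$ and $d_2=n$. If $n_1,n_0$ are consecutive Fibonacci numbers, then $d_K=n$ and $d_{k+1}\le3d_k$, so $\eta_k\asymp n^{-4}(d_k/n)^{-3+1/p}$ for $k<K$. Hence, for $\lambda\ge n^{1-1/p}$,
\begin{equation}\label{eq:examples}
g_n(\lambda)\asymp r_p(n)+
\begin{cases}
0,&n_0=n_1,\\
\min\{1,\lambda/n^2\},&n_0=n_1+1,\\
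\min\{1,\lambda/n^4\}^{2/(3p+1)},&n_1,n_0\text{ consecutive Fibonacci numbers}.
\end{cases}
\end{equation}

\section{Consequences for the Fair Classification Problem}

The theorems also apply to the cross-entropy. Consider $p+1$ classes, and suppose that input $i$ has class probabilities $\iota(Y_i)$, where $\iota$ is a fixed similarity that maps the cube into the relative interior of the simplex. With the labels averaged out, the excess cross-entropy of the predictions $\iota(\hat Y_i)$ on these inputs is $\frac1n\sum_i\mathrm{KL}(\iota(Y_i)\,\|\,\iota(\hat Y_i))$. This is at least $c\Err(\hat Y)$ by Pinsker's inequality. It is at most $C\Err(\hat Y)$ when all $\hat Y_i$ lie in the cube, as they do in our constructions. Since $\iota$ multiplies the DC by a constant, both theorems hold for this loss, with constants that also depend on $\iota$. For one continuous attribute, the critical case is four classes.

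We next consider the constrained problem of \cite{HL} with squared loss, and the full-batch form of their multiplier update:
\begin{equation}\label{eq:primal}
\min\ \Err(\hat Y)\ \text{ s.t. }\ \V_n^2(\hat Y,Z)=0,\qquad\qquad
\lambda_{e+1}=\lambda_e+\beta\,\V_n^2(\hat Y^e,Z).
\end{equation}
We require only that the predictions $\hat Y^e$ of epoch $e$ satisfy $\Err+\lambda_e\V_n^2\le p/4$, which every exact minimizer does.

\begin{corollary}\label{cor}
Consider a sequence of samples with $n\to\infty$. Suppose either that the attributes are distinct and $\kappa$-spread, with $\Lambda_n=n^{1+1/q}$, or that they are binary with consecutive Fibonacci group sizes, with $\Lambda_n=n^4$.
\begin{itemize}
\item[(i)] Predictions with $\E\Err\to0$ and $\E\V_n^2\le\epsilon_n$ for large $n$ exist if and only if $\epsilon_n\Lambda_n\to\infty$.
\item[(ii)] Fix $\lambda_0\ge1$ and $\beta>0$. For large $n$ and all $e\le c\Lambda_n^2$, the expected dual value $\E\,\hat g_n(\lambda_e)$ is less than half of the expected optimum of \eqref{eq:primal}. Here the constants also depend on $\lambda_0$ and $\beta$.
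\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:cont} and \eqref{eq:examples}, there are $0<\gamma'\le\gamma<1$ such that, for each fixed $\tau\in(0,1]$ and all sufficiently large $n$,
\begin{equation}\label{eq:tau}
c\tau^{\gamma}\le g_n(\tau\Lambda_n)\le C\tau^{\gamma'}.
\end{equation}

(i) If $\epsilon_n\Lambda_n\le M$ along a subsequence, then $\E\Err\ge c\tau^\gamma-M\tau$ along it. This is a positive constant for small $\tau$. If $\epsilon_n\Lambda_n\to\infty$, then $g_n(1/\epsilon_n)\to0$ by \eqref{eq:tau} and monotonicity. Near-minimizers for $\lambda=1/\epsilon_n$ then have the required properties.

(ii) The constraint says that the empirical law of $(\hat Y_i,Z_i)$ is a product measure \cite[Theorem~1]{SRB}. For distinct attributes, this forces constant predictions. It also does so for coprime group sizes \cite{DL}: if $m$ individuals share a prediction, then $m\alpha$ is an integer, so $m=n$. The expected optimum is therefore $(1-1/n)p/12$. Since $\V_n^2(\hat Y^e,Z)\le p/(4\lambda_e)$, we have $\lambda_{e+1}^2\le\lambda_e^2+C$. Thus $\E\,\hat g_n(\lambda_e)\le g_n(C\sqrt{e+1})$, and \eqref{eq:tau} with small $\tau$ finishes the proof.
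\end{proof}

Our lower bounds on $g_n$ apply to any mini-batch that is chosen independently of the scores and whose attributes satisfy the hypotheses, with $n$ equal to the batch size. The constructions tailor the predictions to one sample, so the upper bounds concern full batches or fixed disjoint batches.

\section{Conclusion}

For uniform scores that are independent of the attribute, we have determined the order of the best value of the DC-penalized objective for all $\lambda\ge1$. With a well-spread continuous attribute, or with two comparable groups of coprime sizes, the penalty cannot be driven to zero at vanishing in-sample error. How far it can be driven depends on the dimension of the attribute in the first case, and on the arithmetic of the group sizes in the second.

We have not treated error on new inputs, reshuffled batches, or the conditional distance covariance. It would also be interesting to treat three or more groups, where simultaneous Diophantine approximation should take the place of continued fractions.

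\begin{thebibliography}{99}\small
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\bibitem{Al} R. Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 1990.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{BC} J. Beck and W. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. arXiv:1909.06193.
\bibitem{CDHOP} E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.
\bibitem{CS} E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.} 50, 2022.
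\bibitem{DL} L. De Lara, M. Deronzier, A. Gonz\'alez-Sanz and V. Foy. On the nonconvexity of push-forward constraints and its consequences in machine learning. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem{DDBO} M. Deronzier, L. De Lara, F. Bachoc and E. Odin. Gaussian process regression with fairness objectives. arXiv:2612.19818.
\bibitem{GT} M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem{HO} Z. He and A. Owen. Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. B} 78, 2016.
\bibitem{HL} R. Huang and H. Liu. Fairness via independence: a (conditional) distance covariance framework. arXiv:2412.00720.
\bibitem{HuL} M. Huesmann and T. Lebl\'e. The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes. arXiv:2404.18588.
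\bibitem{KLLY} M. Klatt, G. Last, L. Lotz and D. Yogeshwaran. Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples. arXiv:2506.05907.
\bibitem{LLR} T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.
\bibitem{Lee} H. M. Lee, K. Antonio, B. Avanzi, L. Marchi and R. Zhou. Machine learning with multitype protected attributes: intersectional fairness through regularisation. arXiv:2509.08163.
\bibitem{Liu} J. Liu et al. Fair representation learning: an alternative to mutual information. \emph{KDD}, 2022.
\bibitem{Ly} R. Lyons. Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 2013.
\bibitem{Ma} J. Matou\v sek. On the discrepancy for Cartesian products. \emph{J. London Math. Soc.} 61, 2000.
\bibitem{Ow} A. Owen. Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34, 1997.
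\bibitem{PS} A. P\'erez-Suay et al. Fair kernel learning. \emph{ECML PKDD}, 2017.
\bibitem{SRB} G. Sz\'ekely, M. Rizzo and N. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2007.
\end{thebibliography}

\appendix

\section{Some useful facts and definitions}

\paragraph{Forms of the DC.} Let $\nu$ be the empirical law of $(\hat Y_i,Z_i)$ minus the product of its marginals, and let $\widehat\nu$ be its Fourier transform. By \cite[Theorem~1]{SRB},
\begin{equation}\label{eq:fourier}
\V_n^2(\hat Y,Z)=c_{p,q}\iint|\widehat\nu(t,s)|^2\,|t|^{-p-1}|s|^{-q-1}\,dt\,ds .
\end{equation}
Euclidean spaces have negative type \cite{Ly}. That is, there are maps $\phi,\psi$ into Hilbert spaces with $\|\phi(y)-\phi(y')\|^2=2|y-y'|$ and $\|\psi(z)-\psi(z')\|^2=2|z-z'|$. Put $\psi_i=\psi(Z_i)-\frac1n\sum_k\psi(Z_k)$. Then $\sum_i\psi_i=0$, $\|\psi_i\|\le C$ and $\langle\psi_k,\psi_l\rangle=-B_{kl}$, so
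\begin{equation}\label{eq:hilbert}
\V_n^2(\hat Y,Z)=n^{-2}\Big\|\sum_i\phi(\hat Y_i)\otimes\psi_i\Big\|^2 .
\end{equation}
For binary attributes, $B_{kl}=-2(Z_k-\alpha)(Z_l-\alpha)$. The signed measure $\mu=\sum_i(Z_i-\alpha)\delta_{\hat Y_i}$ has mass zero, and \cite[Lemma~1]{SRB} gives
\begin{equation}\label{eq:binary}
\frac{n^2}2\V_n^2(\hat Y,Z)=-\iint|y-y'|\,d\mu\,d\mu=\Big\|\int\phi\,d\mu\Big\|^2=c_p'\int|\widehat\mu(t)|^2|t|^{-p-1}dt .
\end{equation}

\paragraph{Curves and matching.} The Hilbert curve $H_d:[0,1]\to[0,1]^d$ is onto, preserves Lebesgue measure, and satisfies $|H_d(t)-H_d(t')|\le C_d|t-t'|^{1/d}$ (see \cite{HO}). The empirical measure of $N$ independent uniform points of $[0,1]^p$ has expected squared $2$-Wasserstein distance at most $Cr_p(N)$ from the uniform law \cite{AKT,AST,GT}.

\paragraph{Continued fractions.} The numbers $\theta_k=d_k\alpha-u_k$ alternate in sign and decrease in absolute value to $\theta_K=0$. For $1\le k\le K$,
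\begin{equation}\label{eq:cf}
d_k|\theta_{k-1}|+d_{k-1}|\theta_k|=1,\qquad\text{and hence}\qquad\frac1{2d_k}\le|\theta_{k-1}|\le\frac1{d_k}.
\end{equation}

\begin{definition}
The attributes \emph{have contrasts at scale} $w\in(0,1]$ if there are at least $cw^{-q}$ smooth functions $\chi_b$, with disjoint supports in $[-1,2]^q$, such that
\[
\sum_i\chi_b(Z_i)=0,\qquad\sum_i\chi_b(Z_i)^2\ge cnw^q,
\]
and the derivatives of $\chi_b$ of each order $m\ge0$ are bounded by $C_mw^{-m}$.
\end{definition}

\begin{lemma}\label{lem:contrast}
For large $n$, attributes that are $\kappa$-spread have contrasts at every scale $w\in[n^{-1/q},1]$. Binary attributes with $\kappa\le\alpha\le1/2$ have contrasts at scale $1$.
\end{lemma}
\begin{proof}
In the binary case, multiply $z-\alpha$ by a cutoff function that equals one on $[0,1]$.

In the spread case, cover $[0,1]^q$ by at most $(2/r)^q$ half-open grid cells of side $r=c_0w$, where $c_0\le1/2$. Each cell contains at most $C\max\{1,nr^q\}$ of the separated points. Call a cell heavy if it contains at least $\frac12\kappa n(r/2)^q$ of them. The heavy cells together contain at least $\kappa n/2$ separated points. Their number is therefore at least $c\min\{n,r^{-q}\}$, with $c$ independent of $c_0$.

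Keep at least a fraction $3^{-q}$ of the heavy cells, chosen so that their concentric triples have disjoint interiors. For small $c_0$ and large $n$, at least $\max\{2,cw^{-q}\}$ cells remain. For each of them, translate and rescale a fixed bump to get $0\le\zeta_Q\le1$, equal to one on the cell $Q$ and supported inside its triple. Group the cells into pairs $Q,Q'$, discarding at most one, with $\sum_i\zeta_Q(Z_i)\le\sum_i\zeta_{Q'}(Z_i)$. Take $\chi=\zeta_Q-\gamma\zeta_{Q'}$, where $\gamma\in(0,1]$ makes $\sum_i\chi(Z_i)=0$. Since $\chi=1$ on the heavy cell $Q$, all requirements hold.
\end{proof}

\section{A multiscale lower bound}

\begin{lemma}\label{lem:lower}
Let $\ell$ range over a finite subset of $\{1,\frac12,\frac14,\dots\}$. Suppose that the attributes have contrasts at scales $w_\ell$, and put $L_\ell=n\ell^pw_\ell^q$. If
\[
\ell^{1-p}w_\ell^{-q-1}\le\lambda\ \text{ for every }\ell\qquad\text{and}\qquad\sum_\ell L_\ell^{-1/2}\le C,
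\]
then $g_n(\lambda)\ge cG$, where $G=\sum_\ell\ell^2/L_\ell$.
\end{lemma}
\begin{proof}
We build a test function whose average over the ideal scores is large, and then bound that average by the error and the penalty.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with integral zero. Let $\varphi_{\ell a}(y)=\varphi(y/\ell-a)$ be its copies on the $\ell^{-p}$ dyadic subcubes of side $\ell$, and let $\chi_{\ell b}$ be the contrasts at scale $w_\ell$. Put $v_\ell=\ell L_\ell^{-1/2}$, so that $G=\sum_\ell v_\ell^2$. Define
\begin{gather*}
X_{\ell ab}=L_\ell^{-1/2}\sum_i\varphi_{\ell a}(Y_i)\chi_{\ell b}(Z_i),\qquad\xi_{\ell ab}=\max\{-1,\min\{1,X_{\ell ab}\}\},\\
f_\ell(y,z)=\ell v_\ell\sum_{a,b}\xi_{\ell ab}\,\varphi_{\ell a}(y)\chi_{\ell b}(z),\qquad f=\sum_\ell f_\ell .
\end{gather*}
The terms of $f_\ell$ have disjoint supports in a fixed bounded set. So, for any coefficients $\xi$ in $[-1,1]$, its derivatives of order $m$ in $y$ and $m'$ in $z$ satisfy
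\begin{equation}\label{eq:deriv}
|\partial_y^m\partial_z^{m'}f_\ell|\le C_{m,m'}\,v_\ell\,\ell^{1-m}w_\ell^{-m'} .
\end{equation}

\emph{Step 1: the average at the ideal scores.} Each $X=X_{\ell ab}$ is a sum of independent centered terms bounded by $CL_\ell^{-1/2}\le C$, and its variance satisfies $\sigma^2\ge c$. Thus $\E X^4\le3\sigma^4+C\sigma^2\le C\sigma^4$. The Paley--Zygmund inequality gives $\E[\xi X]=\E\min\{X^2,|X|\}\ge c$. For $F=\frac1n\sum_if(Y_i,Z_i)$, it follows that
\begin{equation}\label{eq:signal}
\E F=\sum_\ell\frac{\ell^2}n\sum_{a,b}\E[\xi_{\ell ab}X_{\ell ab}]\ge c\sum_\ell\frac{\ell^{2-p}w_\ell^{-q}}n=cG .
\end{equation}

\emph{Step 2: the average at the predictions.} By \eqref{eq:deriv} and Plancherel's theorem, for each fixed integer $N\ge0$,
\[
\iint|\widehat f_\ell|^2(1+|\ell t|^2)^N(1+|w_\ell s|^2)^N\,dt\,ds\le C_N\ell^2v_\ell^2 .
\]
Hence, for $j\in\{-1,1\}$,
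\[
\iint|\widehat f_\ell|^2|t|^{p+1+2j}|s|^{q+1}\le Cv_\ell^2\,\ell^{1-p-2j}w_\ell^{-q-1}\le C\lambda v_\ell^2\ell^{-2j}.
\]
For $\ell'\le\ell$, apply Cauchy--Schwarz with $j=1$ for $f_\ell$ and $j=-1$ for $f_{\ell'}$. This gives
\[
\iint|\widehat f_\ell||\widehat f_{\ell'}||t|^{p+1}|s|^{q+1}\le C\lambda v_\ell v_{\ell'}\,\ell'/\ell .
\]
The scales are dyadic, so $\sum_{\ell'\le\ell}v_\ell v_{\ell'}\ell'/\ell\le2G$. Therefore $\iint|\widehat f|^2|t|^{p+1}|s|^{q+1}\le C\lambda G$. Each contrast sums to zero over the sample, so $f$ has integral zero against the product of the empirical marginals. Fourier inversion, Cauchy--Schwarz and \eqref{eq:fourier} now yield, for every $\hat Y$,
\begin{equation}\label{eq:dual}
\Big|\frac1n\sum_if(\hat Y_i,Z_i)\Big|=\Big|\int f\,d\nu\Big|\le C\sqrt{G\,\lambda\V_n^2(\hat Y,Z)} .
\end{equation}

\emph{Step 3: the gradient.} We show that $\Xi=\frac1n\sum_i|\nabla_yf(Y_i,Z_i)|^2$ satisfies $\E\Xi\le CG$. For $\ell'\le\ell$ and any $z$, integration by parts and \eqref{eq:deriv} give
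\[
\Big|\int\nabla_yf_\ell\cdot\nabla_yf_{\ell'}\,dy\Big|=\Big|\int f_{\ell'}\,\Delta_yf_\ell\,dy\Big|\le Cv_\ell v_{\ell'}\,\ell'/\ell .
\]
Thus $\int|\nabla_yf(y,z)|^2dy\le CG$ for any coefficients in $[-1,1]$. Define $f^{(i)}$ like $f$, but omit the $i$th term from every $X_{\ell ab}$. It is independent of $Y_i$, so $\E|\nabla_yf^{(i)}(Y_i,Z_i)|^2\le CG$. The omission changes each coefficient by at most $CL_\ell^{-1/2}$. Hence
\[
|\nabla_yf-\nabla_yf^{(i)}|\le C\sum_\ell v_\ell L_\ell^{-1/2}\le C\sqrt G,
\]
which proves the claim.

\emph{Step 4: conclusion.} By \eqref{eq:deriv}, the Hessian of $f$ in $y$ is bounded everywhere by $C\sum_\ell L_\ell^{-1/2}\le C$. Taylor's formula and \eqref{eq:dual} give, for every $\hat Y$ and $\tau\in(0,1]$,
\[
F\le C\sqrt{G\lambda\V_n^2}+\sqrt{\Xi\,\Err}+C\Err\le\tau(G+\Xi)+\frac C\tau\big(\Err+\lambda\V_n^2\big).
\]
Take the infimum over $\hat Y$ and then expectations. By \eqref{eq:signal} and Step 3, $cG\le C\tau G+Cg_n(\lambda)/\tau$. Choosing $\tau$ to be a small constant proves the lemma.
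\end{proof}

\section{A balancing construction}

Halve the cube repeatedly, cycling through the coordinates. Level $j$ consists of $2^j$ boxes of diameter at most $Ch_j$, where $h_j=2^{-j/p}$. A \emph{blocking rule} at level $j$ takes an assignment of the indices $1,\dots,n$ to these boxes and selects disjoint nonempty sets of indices, called blocks. Each block must have even size and be assigned to a single box. The rule may use the attributes.

\begin{lemma}\label{lem:upper}
Suppose that, for $0\le j<J$, there is a blocking rule at level $j$ that always selects at most $N_j$ blocks and satisfies
\[
\sum_{\text{blocks }S}|S|\operatorname{diam}\{Z_i:i\in S\}+\#\{\text{indices in no block}\}\le\Gamma_j .
\]
Then there are randomized predictions in $[0,1]^p$ with
\[
\E\big[\Err+\lambda\V_n^2\big]\le C\sum_{j<J}\Big(\frac{h_j^2N_j}n+\frac{\lambda h_j\Gamma_j}{n^2}\Big)+C\min\Big\{\frac{\lambda h_J}n,\ h_J^2\Big\}.
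\]
\end{lemma}
\begin{proof}
\emph{Step 1: the construction.} We define a Markov chain of configurations $Y^{(0)}=Y,Y^{(1)},\dots,Y^{(J)}$. From time $j$ on, each point stays in its box of level $j$. Let $\mathcal F_j$ be generated by the assignment of the points $Y_i^{(j)}$ to these boxes. We maintain the following invariant: given $\mathcal F_j$, the points $Y_i^{(j)}$ are independent and uniform in their boxes.

At step $j$, apply the blocking rule. Points in no block do not move. Consider a block $S$ of size $2m$. For $i\in S$, let $x_i\in[0,1]$ be the coordinate about to be halved, rescaled relative to the box. Let $T$ be the $m$th smallest of these numbers, and call its index the pivot. Replace $x_i$ by
\[
x_i'=\frac{x_i}{2T}\quad\text{if }x_i<T,\qquad x_i'=1-\frac{1-x_i}{2(1-T)}\quad\text{if }x_i>T,
\]
and give the pivot a fresh uniform coordinate in $[0,\frac12]$. Leave the other coordinates unchanged.

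Given $\mathcal F_j$, the set $S^-$ of indices of the $m$ smallest coordinates is a uniform $m$-subset of $S$. The pivot is uniform in $S^-$, and $T\sim\mathrm{Beta}(m,m+1)$ is independent of both. Given all three, the $x_i'$ are independent, uniform on $[0,\frac12]$ for $i\in S^-$, and uniform on $[\frac12,1]$ otherwise. This proves the invariant. It also shows that, \emph{given $Y^{(j+1)}$}, the pivot is still uniform in $S^-$ and $T$ is still an independent $\mathrm{Beta}(m,m+1)$ variable.

\emph{Step 2: the error.} If $i\in S$ is not the pivot, then $x_i-x_i'=(2T-1)\min\{x_i',1-x_i'\}$. Moreover,
\[
-\E(2T-1)=\E(2T-1)^2=\frac1{2m+1},
\]
and the conditional probability that $i$ is the pivot is at most $1/m$.

Fix $i$ and put $D_j=Y_i^{(j)}-Y_i^{(j+1)}$. Let $\pi_j=1/|S|$ if $i$ lies in a block $S$ at step $j$, and $\pi_j=0$ otherwise. With $\mathcal G_j=\sigma(Y^{(j)},\dots,Y^{(J)})$, Step 1 and the Markov property give
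\[
\big|\E[D_j\mid\mathcal G_{j+1}]\big|\le Ch_j\pi_j,\qquad\E[|D_j|^2\mid\mathcal G_{j+1}]\le Ch_j^2\pi_j .
\]
The vectors $D_j-\E[D_j\mid\mathcal G_{j+1}]$ are reverse martingale differences, so they are orthogonal. Since $\pi_j\le1$, the conditional means are controlled by
\[
\Big(\sum_jh_j\pi_j\Big)^2\le2\sum_jh_j\pi_j\sum_{k\ge j}h_k\le C\sum_jh_j^2\pi_j .
\]
Thus $\E|Y_i-Y_i^{(J)}|^2\le C\sum_jh_j^2\,\E\pi_j$. The sum of $\pi_j$ over $i$ is the number of blocks, so
\begin{equation}\label{eq:loss}
\E\Err(Y^{(J)})\le\frac Cn\sum_{j<J}h_j^2N_j .
\end{equation}

\emph{Step 3: the penalty.} For a box $Q$ of level $j$, let $I_Q=\{i:Y_i^{(j)}\in Q\}$, and let $\phi_Q$ be the mean of $\phi$ on $Q$. Put
\[
m_Q=\sum_{i\in I_Q}\psi_i,\qquad\Sigma_j=\sum_{Q\text{ of level }j}\phi_Q\otimes m_Q .
\]
Then $\Sigma_0=0$. Let $\sigma_i=\pm1$ indicate the half $Q^\pm$ of $Q$ that contains $Y_i^{(j+1)}$, and put $s_Q=\sum_{i\in I_Q}\sigma_i\psi_i$. We have
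\[
\Sigma_{j+1}-\Sigma_j=\sum_Q\tfrac12(\phi_{Q^+}-\phi_{Q^-})\otimes s_Q,\qquad\|\phi_{Q^+}-\phi_{Q^-}\|^2\le Ch_j .
\]
Given $\mathcal F_j$, the sign vectors of the blocks and the signs of the remaining indices are independent and centered. Distinct signs in a block $S$ have covariance $-1/(|S|-1)$, so
\[
\E\Big[\Big\|\sum_{i\in S}\sigma_i\psi_i\Big\|^2\,\Big|\,\mathcal F_j\Big]=\frac1{|S|-1}\sum_{\{i,k\}\subset S}\|\psi_i-\psi_k\|^2\le|S|\operatorname{diam}\{Z_i:i\in S\}.
\]
Hence $\E\sum_Q\|s_Q\|^2\le C\Gamma_j$. Orthogonality across boxes and across levels gives
\begin{equation}\label{eq:mart}
\E\|\Sigma_J\|^2\le C\sum_{j<J}h_j\Gamma_j .
\end{equation}

\emph{Step 4: two endings.} In both endings, $\sum_i\phi(\hat Y_i)\otimes\psi_i$ has conditional mean $\Sigma_J$ given $\mathcal F_J$. By \eqref{eq:hilbert}, $n^2\E\V_n^2$ is then $\E\|\Sigma_J\|^2$ plus the expected conditional variance.

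The first ending takes $\hat Y=Y^{(J)}$. By the invariant, the conditional variance is at most $Cnh_J$. Together with \eqref{eq:loss} and \eqref{eq:mart}, this gives the bound with the term $\lambda h_J/n$.

The second ending draws one independent uniform point in each box of level $J$ and moves all points of that box to it. The expected error is at most twice the bound in \eqref{eq:loss}, plus $Ch_J^2$. The conditional variance is at most $Ch_J\sum_Q\|m_Q\|^2$. Since $m_{Q^\pm}=(m_Q\pm s_Q)/2$, we have
\[
\|m_{Q^+}\|^2+\|m_{Q^-}\|^2=\tfrac12\big(\|m_Q\|^2+\|s_Q\|^2\big).
\]
Starting from $m_{[0,1]^p}=0$, this gives $\E\sum_Q\|m_Q\|^2\le C\sum_{j<J}\Gamma_j$ at level $J$. The expected variance is therefore at most $C\sum_{j<J}h_j\Gamma_j$, which gives the bound with the term $h_J^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\begin{proof}
Let $1\le\lambda\le n^{1+1/q}$. For $0<\ell\le1$, put
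\[
w(\ell)=(\ell^{1-p}/\lambda)^{1/(q+1)},\qquad L(\ell)=n\ell^pw(\ell)^q=n\lambda^{-q/(q+1)}\ell^{(p+q)/(q+1)} .
\]
Then
\begin{equation}\label{eq:balance}
\frac{\ell^2}{L(\ell)}=\frac{\lambda\ell w(\ell)}n=\frac{\lambda^{q/(q+1)}}n\,\ell^{(q+2-p)/(q+1)} .
\end{equation}
The conditions $w(\ell)\le1$ and $L(\ell)\ge1$ hold together exactly on $[\ell_*,1]$, where
\[
\ell_*=\max\big\{\lambda^{-1/(p-1)},\ (\lambda/n^{1+1/q})^{q/(p+q)}\big\}
\]
and the first entry is omitted if $p=1$. At $\ell_*$, at least one of the two conditions is an equality. Let $G$ be the sum of \eqref{eq:balance} over the dyadic $\ell\in[\ell_*,1]$. If $p<q+2$, then $G$ is comparable to the value at $\ell=1$. If $p=q+2$, it is comparable to that value times $\log(2/\ell_*)$. If $p>q+2$, it is comparable to the value at $\ell_*$. These are the three expressions in the theorem, so it suffices to prove $g_n(\lambda)\asymp G$.

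\emph{Lower bound.} On $[\ell_*,1]$ we have $n^{-1/q}\le w(\ell)\le1$, so Lemma~\ref{lem:contrast} provides contrasts. The numbers $L(\ell)\ge1$ grow geometrically along the dyadic scales, so $\sum L(\ell)^{-1/2}\le C$. Lemma~\ref{lem:lower} gives $g_n(\lambda)\ge cG$.

\emph{Upper bound.} Let $J$ be the first integer with $h_J<\ell_*$. Choose $t_i\in[0,1]$ with $H_q(t_i)=Z_i$. At level $j<J$, sort the indices in each box by $t_i$. Cut them into consecutive blocks of size $b=2\lceil L(h_j)\rceil\le4L(h_j)$, leaving fewer than $b$ indices over. We may take $N_j=n/L(h_j)$.

Consider a box with $N$ indices. It has at most $N/b$ blocks, whose parameter ranges have total length at most one. By the H\"older property of $H_q$ and concavity, their attribute diameters sum to at most $C(N/b)^{1-1/q}$. The number of leftover indices is at most $\min\{b,N\}\le b^{1/q}N^{1-1/q}$. Summing over the $2^j$ boxes and using concavity again, we may take
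\[
\Gamma_j=Cn\,(b\,2^j/n)^{1/q}\le Cn\,w(h_j).
\]
By \eqref{eq:balance}, the sum in Lemma~\ref{lem:upper} is at most $C\sum_{j<J}h_j^2/L(h_j)\le CG$. Since $w(\ell_*)=1$ or $L(\ell_*)=1$, the minimum in that lemma is at most $\ell_*^2/L(\ell_*)\le CG$. Hence $g_n(\lambda)\le CG$. This argument did not use that the attributes are spread.

Finally, $G\asymp1$ at $\lambda=n^{1+1/q}$. For larger $\lambda$, use monotonicity and $g_n\le p/4$.
\end{proof}

\section{Proof of Proposition \ref{prop:arith}}\label{app:arith}

\begin{proof}
Write $D=d_{k+1}\le n$, and let $\mu$ be the signed measure in \eqref{eq:binary}.

\emph{Step 1: a set of at most $D/2$ individuals is unbalanced.} For an integer $0\le m\le D/2$, we have $m\alpha=mu_k/d_k+m\theta_k/d_k$. By \eqref{eq:cf},
\[
\frac m{2d_kD}\le\frac{m|\theta_k|}{d_k}\le\frac1{2d_k}.
\]
So the distance from $m\alpha$ to the lattice $d_k^{-1}\mathbb Z$, which contains $\mathbb Z$, is at least $m/(2d_kD)$. If a set $U$ contains exactly $m$ of the predictions, counted with multiplicity, then $\mu(U)\in\mathbb Z-m\alpha$. Therefore
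\begin{equation}\label{eq:charge}
|\mu(U)|\ge\frac m{2d_kD}.
\end{equation}

\emph{Step 2: accurate predictions put a suitable number of points in many balls.} Define $r$ by $\bar m:=n\operatorname{vol}B(0,r)=c_1D$. Here $c_1\le2^{-p-2}$ is a constant so small that $r\le1/8$. Call $x\in\Omega=[\frac14,\frac34]^p$ typical if $B(x,r/2)$ contains at least $2^{-p-1}\bar m$ ideal scores and $B(x,3r/2)$ contains at most $2^p\bar m$. These counts are binomial, with means $2^{-p}\bar m$ and $(3/2)^p\bar m$. By Chebyshev's inequality, each $x$ is typical with probability at least $1-C/D$. By Fubini's theorem and Markov's inequality, with probability at least $1-C/D$ the typical points fill at least three quarters of $\Omega$. We work on this event, which does not involve $\hat Y$.

Suppose that $\Err(\hat Y)\le c_2r^2$. At most $4c_2n$ indices have $|\hat Y_i-Y_i|>r/2$. Let $b(x)$ count those among them for which $Y_i$ or $\hat Y_i$ lies in $B(x,r)$. Then $\int b(x)\,dx\le8c_2\bar m$. If $c_2$ is small, it follows that $b(x)\le2^{-p-2}\bar m$ on at least three quarters of $\Omega$. So, on at least half of $\Omega$, the number $m(x)$ of predictions in $B(x,r)$ satisfies
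\[
2^{-p-2}\bar m\le m(x)\le2^{p+1}\bar m\le D/2 .
\]
By \eqref{eq:charge}, $\int\mu(B(x,r))^2\,dx\ge c\,d_k^{-2}$.

\emph{Step 3: from balls to the DC.} The Fourier transform of the indicator of $B(0,r)$ is $(2\pi r/|t|)^{p/2}J_{p/2}(r|t|)$, and the Bessel function satisfies $|J_{p/2}(x)|\le Cx^{-1/2}$. By Plancherel's theorem and \eqref{eq:binary},
\[
\int\mu(B(x,r))^2\,dx\le Cr^{p-1}\int|\widehat\mu(t)|^2|t|^{-p-1}dt\le Cr^{p-1}n^2\V_n^2(\hat Y,Z).
\]
Since $r\asymp(D/n)^{1/p}$, we conclude that $\V_n^2(\hat Y,Z)\ge c\eta_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:bin}}\label{app:bin}

\begin{proof}
\emph{Part (i).} Put $\ell_*=\lambda^{-1/(p-1)}\ge n^{-1/p}$. Let $G=n^{-1}\sum\ell^{2-p}$, summed over the dyadic $\ell\in[\ell_*,1]$. This has the stated order. Lemmas~\ref{lem:contrast} and~\ref{lem:lower}, with $w_\ell=1$, give $g_n(\lambda)\ge cG$.

For the upper bound, let $J$ be the first integer with $h_J<\ell_*$. In each box, make one block from the members of each group, leaving one member out if their number is odd. These blocks have attribute diameter zero, so we may take $N_j=\Gamma_j=2h_j^{-p}$. Lemma~\ref{lem:upper} gives
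\[
g_n(\lambda)\le CG+C\lambda\big(n^{-2}\ell_*^{1-p}+n^{-1}\ell_*\big)\le CG,
\]
because $\ell_*^{-p}\le n$ and $\lambda\ell_*=\ell_*^{2-p}$.

\emph{Part (ii), lower bound.} We have $g_n(\lambda)\ge cr_p(n)$. For $p\ge2$, this follows from (i) and monotonicity. For $p=1$, apply Lemma~\ref{lem:lower} with the single scale $\ell=w_\ell=1$.

Let $\Psi$ be the minimum in the statement, and let $j\ge1$ be the first index with $(d_j/n)^{2/p}\ge\Psi/2$. It exists because $\eta_K=0$. Fix a large constant $D_0\ge1/\kappa\ge d_1$. If $d_j\le D_0$, then $\Psi\le Cn^{-2/p}\le Cr_p(n)$, and we are done. Otherwise $j\ge2$, and the minimality of $j$ gives $\lambda\eta_{j-1}\ge\Psi/2$. Proposition~\ref{prop:arith} with $k=j-1$ then shows that $\hat g_n(\lambda)\ge c\Psi$ with probability at least $1/2$.

\emph{Part (ii), upper bound.} Fix $1\le k\le K$, and define the integers $M=n|\theta_{k-1}|$ and $M'=n|\theta_k|\le M$. Form $M$ clusters with $d_k$ places each, of which $u_k$ are reserved for group $1$ and the rest for group $0$. Form $M'$ further clusters in the same way from $d_{k-1}$ and $u_{k-1}$. By \eqref{eq:cf} and the alternation of signs,
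\begin{equation}\label{eq:count}
Md_k+M'd_{k-1}=n,\qquad M\theta_k+M'\theta_{k-1}=0 .
\end{equation}
So group $z$ has exactly $n_z$ places. Put the $a$th cluster of the first kind at $H_p(t_a)$, where $t_a$ is uniform on $[\frac{a-1}M,\frac aM]$. Put the $b$th cluster of the second kind at $H_p(t_b')$, where $t_b'$ is uniform on $[\frac{b-1}{M'},\frac b{M'}]$. All these choices are independent. Assign the members of each group to its places by an optimal matching, and let $\hat Y_i$ be the location of the place assigned to $i$.

For every $t\in[0,1]$, the number of places of group $z$ with parameter at most $t$ differs from $n_zt$ by at most $d_k+d_{k-1}$. The quantile coupling of these parameters with the uniform law therefore moves mass by at most $2d_k/n_z\le Cd_k/n$. After we apply $H_p$, the empirical law of the places is within $2$-Wasserstein distance $C(d_k/n)^{1/p}$ of the uniform law on the cube. The triangle inequality and the matching bound give
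\[
\E\Err(\hat Y)\le Cr_p(n)+C(d_k/n)^{2/p}.
\]

Whatever the assignment,
\[
\int\phi\,d\mu=-\theta_k\sum_a\phi(H_p(t_a))-\theta_{k-1}\sum_b\phi(H_p(t_b')).
\]
This vanishes if $k=K$. If $k<K$, it has mean zero by \eqref{eq:count}, and independence gives
\[
\E\Big\|\int\phi\,d\mu\Big\|^2\le C\theta_k^2M^{1-1/p}+C\theta_{k-1}^2(M')^{1-1/p}\le C\theta_{k-1}^2(M')^{1-1/p}\le Cn^2\eta_k .
\]
Here we used $|\theta_k/\theta_{k-1}|=M'/M\le1$ and then \eqref{eq:cf}. By \eqref{eq:binary}, $\E\V_n^2(\hat Y,Z)\le C\eta_k$. Minimizing over $k$ completes the proof.
\end{proof}

\end{document}
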